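# When Does Causal Meta-Mediation Analysis Converge? A Gaussian Dichotomy for Polynomial Dose-Response Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal meta-mediation analysis (CMMA) learns the dose-response function (DRF) of a mediator from summary statistics of many experiments. It fits a polynomial and lets the data choose the degree. We ask whether the fit approaches a non-polynomial DRF as the degree grows. For experiments that shift a light-tailed mediator by bounded amounts, it does so for every bounded DRF if and only if the baseline distribution of the mediator is Gaussian. In the Gaussian case, the fit is within a constant factor of the best polynomial approximation. Otherwise, the nearest complex zero of the moment generating function sets a threshold for convergence and the exact rate of divergence beyond it. For standard curves with diminishing returns, no rule for choosing the degree is consistent, and the limiting shape of the fit can be unrelated to the outcome. This occurs even when the DRF is nonparametrically identified. The results also apply to polynomial two-stage least squares with an additive first stage.

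## 1 Introduction

An archive of A/B tests records how many product changes moved both an evaluation metric $M$ and a business outcome $Y$. Wang, Yin, Li and Hong [1] use such an archive to learn the causal effect of $M$ on $Y$. Their method, CMMA, regresses each trial's average treatment effect (ATE) on $Y$ on its ATEs on $M,M^2,\dots,M^P$ and on trial covariates. The coefficients define a polynomial DRF. The metric whose fitted DRF gains most from a 10% increase becomes the north star.

Their theory takes the true DRF to be a polynomial, and they select $P$ by Wald tests. In their application every test rejects, up to the largest degree tried. One would expect a polynomial to be a harmless approximation that improves as a growing archive supports more terms. We ask whether this is so.

The difficulty is that CMMA does not approximate the DRF directly. It approximates the DRF averaged over the users in each arm, and then undoes the averaging. The second step can amplify the approximation error faster than the first step reduces it.

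Our contributions are as follows.

1. We find a threshold between convergence and divergence, and the exact exponential rate of divergence (Theorem 1).
2. For a Gaussian baseline we prove a near-best approximation bound, with no smoothness condition on the DRF and no density condition on the treatment effects (Theorem 2). Among light-tailed baselines, convergence characterizes the Gaussian (Corollary 1).
3. For curves with diminishing returns, we find the limiting shape of the fit and show that even an oracle choice of degree is inconsistent (Theorem 3). We exhibit this failure in a fully identified model (Proposition 1).

## 2 Literature Review

Two bodies of work bear on the question.

### 2.1 Series Estimation with Instruments

Peysakhovich and Eckles [2] use many experiments as instruments, and Bibaut, Kallus and Lal [3] give a nonparametric version. Nonparametric instrumental variable estimators can be regularized by a compact parameter set [4] or by a penalty [3, 5].

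CMMA uses neither. It is a form of series two-stage least squares (2SLS), whose theory relies on a *stability condition* [6, 7], still assumed in recent work [8]. That condition implies that the population fit is within a constant factor of the best approximation. It holds when the basis consists of singular functions of the first stage, as Hermite polynomials do under joint normality [9]. Kovchegov and Yıldız [10] construct polynomial bases for further first stages, including Gaussian errors with a general instrument. Theorem 2 shows that the least-squares fit converges in that case when the instrument is bounded.

In numerical analysis, Seidman [11] showed that least-squares projection can diverge for a specially constructed operator. Kindermann [12] gives abstract necessary and sufficient conditions for convergence. We decide the question for polynomials and an additive first stage, in terms of the error distribution.

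### 2.2 Appell Expansions

When all treatment effects shrink to zero, CMMA becomes a truncated Appell series (Section 6). It is classical that such series converge only for entire functions of limited exponential type [13, 14]. This is the closest precedent for Theorem 1, and the form of the threshold comes from it. We show that the same threshold governs regression on experiments of fixed size, with covariates, where the expansion is no longer an Appell series.

The proofs also borrow Darboux's method, the Bargmann transform [15], and a bound on zeros from the theory of Sobolev orthogonal polynomials [16].

## 3 Conceptual Framework

We use the model of [1] with effects that are common to the units of a trial, and with a general DRF $\mu$.

**Definition 1.** Unit $i$ in arm $t\in\{0,1\}$ of trial $k$ has
$$M_i=\phi_k+\tau_kt+V_i,\qquad Y_i=\mu(M_i)+\gamma_kt+\theta_k+Y_i^*.$$
The pairs $(V_i,Y_i^*)$ are integrable, i.i.d., and independent of the assignments and trial parameters. The *baseline* $V_i$ may depend on $Y_i^*$. The arm levels $\phi_k$ and $\phi_k+\tau_k$ lie in $I=[-A,A]$, and $\sup_{a\in I}\mathbb E|\mu(a+V)|<\infty$.

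Write
$$\mathcal Tf(a)=\mathbb Ef(a+V),\qquad \Delta_kf=f(\phi_k+\tau_k)-f(\phi_k),\qquad g=\mathcal T\mu .$$
The ATE of trial $k$ on $f(M)$ is $\Delta_k\mathcal Tf$. Its ATE on $Y$ is $\Delta_kg+\gamma_k$.

Let $\mu_P(m)=\sum_{p=1}^P\beta_pm^p$, where the $\beta_p$ come from the population regression of the ATE on $Y$ on the ATEs on $M,\dots,M^P$ and the covariates $H_k$. This is what CMMA returns with unlimited trials and users.

A DRF matters only up to an additive constant. For a compact interval $J$ of positive length, we therefore use
$$\|f\|_J=\min_c\|f-c\|_{L^2(J)}.$$
We write $\mathcal P_n$ for the polynomials of degree at most $n$.

## 4 Identification

### 4.1 Trial-Level Independence

**Assumption 1.** The vectors $(\phi_k,\tau_k,H_k,\gamma_k)$ are i.i.d. with finite second moments, and $\mathbb E[\gamma_k\mid\phi_k,\tau_k,H_k]=H_k^\top\boldsymbol\pi$.

Direct effects thus cause no bias. Define
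$$S(f)^2=\min_b\mathbb E(\Delta_kf-H_k^\top b)^2 .$$
Then $\mu_P$ minimizes $S(g-\mathcal Tf)$ over $f\in\mathcal P_P$ with $f(0)=0$.

### 4.2 Relevance Condition

**Assumption 2.** There are a probability measure $\nu$ on $I$ with infinite support and a constant $\kappa\ge1$ such that, for all bounded Borel $f$,
$$\kappa^{-1}\operatorname{sd}_\nu(f)\le S(f)\le\kappa\operatorname{sd}_\nu(f).$$

In the *basic design*, trials share a control level $\phi_k=0$ and $H_k=1$. The assumption then holds with $\kappa=1$ whenever the law $\nu$ of $\tau_k$ has infinite support. If $H_k$ instead consists of team indicators, then $S(f)^2=\mathbb E\operatorname{Var}(f(\tau_k)\mid H_k)$. The assumption still holds if the maximal correlation of $\tau_k$ and $H_k$ is below one.

### 4.3 Baseline Distribution

**Assumption 3.** The baseline $V$ is not constant. Its moment generating function $\psi(w)=\mathbb Ee^{wV}$ is finite near $0$ and extends meromorphically to $\mathbb C$.

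Call $V$ *light-tailed* if $\mathbb E\exp(|V|^{1+\varepsilon})<\infty$ for some $\varepsilon>0$. Then $\psi$ is entire. Bounded metrics and finite Gaussian mixtures are light-tailed.

Two numbers govern convergence.

- The **radius** $\rho$ is the distance from $0$ to the nearest complex zero of $\psi$. It is $\infty$ if there is no zero.
- The **type** $\Lambda$ is the exponential type of the entire function that equals $g$ $\nu$-almost everywhere. It is $\infty$ if there is no such function of finite type.

The exponential type of an entire $f$ is the infimum of the $t$ with $f(z)=O(e^{t|z|})$. It equals $\limsup_n|f^{(n)}(0)|^{1/n}$. At most one entire function matches $g$, because the support of $\nu$ has an accumulation point.

### 4.4 Recovery of the Mediator DRF

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\rho<\infty$.*

*(a) If $\Lambda<\rho$, then $\mu_P$ converges uniformly on compact sets. If $V$ is light-tailed and $\mu$ is entire of type less than $\rho$, then $\mu_P\to\mu-\mu(0)$ in this sense.*

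*(b) If $\Lambda>\rho$, then for every $J$,*
$$\limsup_{P\to\infty}\|\mu_P\|_J^{1/P}=\frac\Lambda\rho>1 .$$
*For all $m$ outside a locally finite set, the predicted gain from a 10% increase also satisfies*
$$\limsup_{P\to\infty}|\mu_P(1.1m)-\mu_P(m)|^{1/P}=\frac\Lambda\rho .$$

The proof is in Appendix A. Smoothness of $\mu$, or even analyticity, does not prevent case (b).

A Gaussian baseline has $\rho=\infty$ and behaves differently. By a change of units we may take it to be standard. Write $\mathcal N_c$ for the normal law with mean $c$ and variance $1$.

**Theorem 2.** *Suppose Assumptions 1–2 hold and $V\sim\mathcal N_0$. There are a constant $C=C(A,\kappa)$ and points $a_P\in I$, depending only on $\nu$ and $P$, with the following property. For every $\mu\in L^2(\mathcal N_{-A}+\mathcal N_A)$ and every $P\ge256A^2$,*
$$\min_c\|\mu_P-\mu-c\|_{L^2(\mathcal N_{a_P})}\le C\min_{f\in\mathcal P_P}\|f-\mu\|_{L^2(\mathcal N_{a_P})}.$$
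*In particular, $\|\mu_P-\mu\|_J\to0$ for every $J$.*

The proof is in Appendix B. The two theorems give the following characterization, proved in Appendix C.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $V$ is light-tailed. The following are equivalent.*

1. *$V$ is Gaussian.*
2. *$\|\mu_P-\mu\|_J\to0$ for every bounded Borel $\mu$ and every $J$.*
3. *For the single DRF $\mu=\tanh$ and some $J$, the sequence $\|\mu_P\|_J$ grows at most exponentially.*

So an arbitrarily small light-tailed departure from normality destroys convergence for a bounded, increasing, analytic DRF.

*Remark (2SLS).* In the basic design, view $\tau$ as an instrument for $M=\tau+V$. Since $\mathcal T\mathcal P_P=\mathcal P_P$, population 2SLS with regressors in $\mathcal P_P$ and polynomial instruments of any degree at least $P$ returns $\mu_P$ plus a constant. The three results therefore hold for polynomial 2SLS.

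## 5 Estimation and Hypothesis Testing

### 5.1 Estimation

Theorem 1 leaves open whether a well-chosen sequence of degrees could succeed. We rule this out for curves with *diminishing returns*. By this we mean that, on an open half-line or line containing all possible mediator values,
$$\mu'(m)=\int_{[0,\infty)}e^{-tm}\sigma(dt),\qquad \int e^{tA'}\,\mathbb E[e^{-tV}]\,\sigma(dt)<\infty \tag{1}$$
for a positive measure $\sigma$ and some $A'>A$.

For these curves $\Lambda=\sup\operatorname{supp}\sigma$ (Appendix D). The curve $1-e^{-\lambda m}$ has $\Lambda=\lambda$. If $V\ge0$ and $b>A$, the curves $\log(b+m)$, $\sqrt{b+m}$ and $m/(b+m)$ satisfy (1) with $\Lambda=\infty$.

Take $K$ trials in the basic design, with fixed distinct effects $\tau_1,\dots,\tau_K\in I$. Suppose the ATEs on powers of $M$ are known exactly. Let $(\gamma_1,\dots,\gamma_K)$ be Gaussian with equal means and any covariance matrix, so that it may also absorb Gaussian error in the outcome ATEs. Write $\hat\mu_P$ for the CMMA estimate of degree $P<K$.

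Let the $w_l$ be the zeros of $\psi$ on $|w|=\rho$ that have the highest multiplicity, say $r$. Put
$$C_l=\lim_{w\to w_l}\frac{(1-w/w_l)^r}{\psi(w)}\ne0 .$$

**Theorem 3.** *Suppose Assumption 3 and (1) hold with $\Lambda>\rho$.*

*(a) There are $D_P>0$ and $\bar x_P\in I$ such that $D_P^{1/P}\to\Lambda/\rho$ and*
$$\mathbb E\hat\mu_P(m)=(-1)^{P-1}D_P\,[F_P(m)-F_P(0)+o(1)],$$
*where, with $1/\infty=0$,*
$$F_P(m)=\sum_l\frac{C_l(\rho/w_l)^P}{1+w_l/\Lambda}\,e^{w_l(m-\bar x_P)} .$$
*The limits as $P\to\infty$ are uniform in $K>P$, in the effects $\tau_k$, and in $m$ on compact sets. The same formula holds for $\mu_P$ in the basic design.*

*(b) For every $J$ in the domain of $\mu$ and every $\eta>0$, there is $\varepsilon>0$ such that*
$$\mathbb P\Big(\min_{1\le P<K}\|\hat\mu_P-\mu\|_J\le\varepsilon\Big)\le\eta$$
*for all $K$, all effects and all covariance matrices.*

The proof is in Appendix D. By part (a), a high-degree fit is asymptotically a combination of exponentials whose exponents depend only on the baseline.

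### 5.2 Hypothesis Testing

Part (b) minimizes over $P$ inside the probability. It therefore covers Wald tests, cross-validation, and an oracle who knows $\mu$.

The usual diagnostics give no warning. Polynomials are dense in $L^2(\nu)$, so the population misfit $S(g-\mathcal T\mu_P)$ decreases to zero. The fit predicts new trials from the same population ever better while the fitted DRF diverges.

## 6 Numerical Illustration

The simulations in [1] use Gaussian baselines and polynomial DRFs, so they cannot show this effect. A closed-form example does.

Let $V$ be uniform on $[0,1]$, so that $\rho=2\pi$, and let $\mu(m)=\log(1+4m)$. In the basic design, $\mathcal T\mu_P$ interpolates $g$ at $P+1$ points of $I$, up to a constant (Appendix D). As $A\to0$, the interpolant tends to the Taylor polynomial of $g$. Since $\mathcal T$ maps the Bernoulli polynomial $B_j$ to $a^j$,
$$\mu_P(m)\to\sum_{j=1}^P\big[\mu^{(j-1)}(1)-\mu^{(j-1)}(0)\big]\frac{B_j(m)-B_j(0)}{j!}.$$
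This is the Euler–Maclaurin series. At the median dose, the true value is $\mu(1/2)=1.10$.

| $P$ | 1 | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|---|
| limit of $\mu_P(1/2)$ | 0.80 | 1.20 | 0.87 | 2.47 | −16.95 | 423.9 | −15,658 |

## 7 Application to an Identified Model

One might suspect that divergence only reflects a lack of identification. The next example shows otherwise.

Take the basic design with $\tau$ uniform on $[-1,1]$. Let $V=Z+X$, where $Z$ is standard normal. The independent variable $X$ is $0$ with probability $1/2$ and standard exponential otherwise. Then
$$\psi(w)=e^{w^2/2}\,\frac{1-w/2}{1-w},\qquad\rho=2 .$$

**Proposition 1.** *In this model, if $\mathbb E|f(\tau+V)|<\infty$ and $\mathcal Tf=0$ almost everywhere on $[-1,1]$, then $f=0$ almost everywhere.*

The proof is in Appendix E. Every integrable DRF is therefore identified up to a constant.

Now let $\mu(m)=1-e^{-3m}$. It is square integrable under the law of $\tau+V$. Polynomials approximate it arbitrarily well in that norm, because the law has exponential moments. Yet Theorem 3 gives $\|\mu_P\|_J^{1/P}\to3/2$, and no degree rule is consistent. In particular, the stability condition of [6, 7] fails.

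The elasticity that [1] uses to rank metrics is a ratio, so the divergent factor $D_P$ cancels. By Theorem 3(a), for $m\ne0$,
$$\frac{\mu_P(1.1m)}{\mu_P(m)}-1\longrightarrow\frac{e^{2.2m}-1}{e^{2m}-1}-1 .$$
At $m=1$ the limit is 25.6%, while the true value is 1.4%. The limit is the same for every DRF of the form (1) with $\Lambda>2$. Within this class, the reported elasticity settles on a number determined entirely by the distribution of the metric.

## 8 Conclusion

When experiments act as bounded shifts, the polynomial form in CMMA is a substantive assumption. Among light-tailed baselines, only the Gaussian allows it to be removed by raising the degree. For other baselines, regularization must go beyond the choice of degree, for example through the constraints or penalties of [3–5].

We have not treated the boundary case $\Lambda=\rho$, heavier-tailed baselines with $\rho=\infty$, or treatments that change the shape of the mediator's distribution.

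## Appendix A. Proof of Theorem 1

On polynomials, Taylor's formula gives $\mathcal T=\psi(d/da)$. So $\mathcal T$ is a bijection of each $\mathcal P_n$.

Define a Hilbert norm by
$$\|f\|_*^2=S(f)^2+\Big(\int f\,d\nu\Big)^2,$$
and extend it to complex functions in the usual way. By Assumption 2,
$$\kappa^{-1}\|f\|_\nu\le\|f\|_*\le\kappa\|f\|_\nu,$$
where $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.

Let $p_n$ be the monic orthogonal polynomials for $\|\cdot\|_*$. Let $g_P=\sum_{n\le P}c_np_n$ be the projection of $g$ onto $\mathcal P_P$. Since $S$ ignores constants, $g_P$ minimizes $S(g-\cdot)$, uniquely up to a constant. Hence
$$\mu_P(m)=\sum_{n=1}^Pc_n\big[\mathcal T^{-1}p_n(m)-\mathcal T^{-1}p_n(0)\big].\tag{A1}$$

Let $q_n$ be the monic orthogonal polynomials for $\nu$. Their zeros are simple and lie in $I$. The number $h_n=\|q_n\|_\nu$ is the least norm of a monic polynomial of degree $n$. Let $L_ng\in\mathcal P_{n-1}$ interpolate $g$ at the zeros of $q_n$.

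For an entire $f$, put $[f]_t=\sup_k|f^{(k)}(0)|t^{-k}$. This is finite when $t$ exceeds the type of $f$, and the Taylor series gives
$$|f^{(n)}(x)|\le[f]_t\,t^ne^{t|x|}.\tag{A2}$$

**Lemma 1.**

*(i) The zeros of $p_n$ have modulus at most $R=\kappa^2A$.*

*(ii) If $g$ is smooth on $I$, then $n!|c_n|\le\kappa^2\max_I|g^{(n)}|$ for $n\ge1$.*

*(iii) $\limsup_n(n!|c_n|)^{1/n}=\Lambda$.*

*Proof.* (i) Write $p_n(a)=(a-z)q(a)$. Then $aq=p_n+zq$ with $p_n\perp q$. So
$$|z|\,\|q\|_*\le\|aq\|_*\le\kappa^2A\|q\|_*.$$

(ii) The interpolation error satisfies $|g-L_ng|\le|q_n|\max_I|g^{(n)}|/n!$ on $I$. Since $p_n\perp L_ng$,
$$\kappa^{-1}h_n|c_n|\le|c_n|\,\|p_n\|_*\le\|g-L_ng\|_*\le\kappa h_n\max_I|g^{(n)}|/n!.$$

(iii) If $\Lambda<\infty$, replace $g$ by its entire version, which leaves the $c_n$ unchanged. Then (ii) and (A2) show that the limsup is at most $\Lambda$.

Conversely, suppose $|c_n|\le Ct^n/n!$. By (i), $\sum c_np_n(z)$ is entire and bounded by $Ce^{t(|z|+R)}$. It equals $g$ $\nu$-almost everywhere, because polynomials are dense in $L^2(\nu)$. So $\Lambda\le t$. ∎

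**Lemma 2.** *Let $\rho<\infty$, define $w_l,r,C_l$ as in Section 5.1, and put*
$$s_n=\frac{n!\,n^{r-1}}{(r-1)!\,\rho^{n}}.$$
*Let $p$ be monic of degree $n\ge1$, with zeros of modulus at most $R$ and mean $\bar z$. Then*
$$\mathcal T^{-1}p(m)=s_n\Big[\sum_lC_l(\rho/w_l)^ne^{w_l(m-\bar z)}+O(1/n)\Big],$$
*uniformly in such $p$ and in $m$ on compact sets.*

*Proof.* Put
$$G(w)=\sum_{j=0}^n\frac{p^{(n-j)}(m)}{n!}\,w^j.$$
Since $\mathcal T^{-1}=(1/\psi)(d/da)$, the number $\mathcal T^{-1}p(m)/n!$ is the coefficient of $w^n$ in $G/\psi$.

Let $z_i$ be the zeros of $p$, and put $y=|m|+R$. The coefficient of $w^j/j!$ in $G$ is the expected product of $j$ draws without replacement from the numbers $m-z_i$. With replacement, the expected product is $(m-\bar z)^j$.

A repeated draw has probability at most $j(j-1)/(2n)$. So the two expectations differ by at most $j(j-1)y^j/n$. This bound also holds for $j>n$, where the coefficient in $G$ is zero. Summing over $j$ gives
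$$|G(w)-e^{w(m-\bar z)}|\le\frac{y^2|w|^2e^{y|w|}}{n}.\tag{A3}$$

Choose $\rho'>\rho$ so that $\psi$ has no zeros with $\rho<|w|\le\rho'$. Move Cauchy's integral for the coefficient to the circle $|w|=\rho'$. By (A3), that circle contributes $O(\rho'^{-n})$, and the principal parts of $G/\psi$ on $|w|=\rho$ have bounded coefficients.

A term $c(1-w/w_0)^{-j}$ in a principal part contributes $c\binom{n+j-1}{j-1}w_0^{-n}$. The terms of highest order have $j=r$, $w_0=w_l$ and $c=C_lG(w_l)$. All others contribute $O(n^{r-2}\rho^{-n})$. Applying (A3) to $G(w_l)$ finishes the proof. ∎

The functions $1$ and $e^{w_lm}$ are linearly independent on $J$. Hence, with constants depending on $J$,
$$\Big\|\sum_lb_le^{w_lm}\Big\|_J\asymp\max_l|b_l|.\tag{A4}$$

*Proof of Theorem 1(a).* By Lemmas 1 and 2, the $n$th term of (A1) is $O(|c_n|s_n)$ on compact sets, and
$$\limsup_n(|c_n|s_n)^{1/n}=\Lambda/\rho.$$
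This proves the first claim.

For the second, choose $t$ strictly between the type of $\mu$ and $\rho$. By (A2) and the light tails, every entire $f$ satisfies
$$\max_I|(\mathcal Tf)^{(n)}|\le C[f]_t\,t^n.$$
Write $f_P$ for the fit when the DRF is $f$. Lemmas 1(ii) and 2 give $\sup_P\max_J|f_P|\le C_J[f]_t$.

The map $f\mapsto f_P$ is linear, and it sends a polynomial $f$ to $f-f(0)$ once $P\ge\deg f$. The Taylor polynomials of $\mu$ converge to $\mu$ in $[\cdot]_t$. Hence $\mu_P\to\mu-\mu(0)$ uniformly on $J$.

*Proof of Theorem 1(b).* Summing the bounds $O(|c_n|s_n)$ shows that both limsups are at most $\Lambda/\rho$.

Choose a subsequence on which $(|c_n|s_n)^{1/n}\to\Lambda/\rho$. By Lemma 2 and compactness, along a further subsequence
$$\mathcal T^{-1}p_n/s_n\to F,\qquad F(m)=\sum_lb_le^{w_lm},$$
locally uniformly, with every $b_l\ne0$. By (A4), $\|\mu_n-\mu_{n-1}\|_J^{1/n}\to\Lambda/\rho$ along this subsequence. One of $\|\mu_n\|_J$ and $\|\mu_{n-1}\|_J$ is at least half the norm of the difference. This gives the lower bound.

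The same argument applies to the gain at any $m$ with $F(1.1m)\ne F(m)$. Since $F$ is entire and not constant, $F(1.1m)-F(m)$ has a nonzero Taylor coefficient. Its zero set is therefore locally finite. ∎

## Appendix B. Proof of Theorem 2

Put $n=P+1$. Let $x_1,\dots,x_n$ be the zeros of $q_n$, and let $a_P$ be their mean. Translate both the dose and the arm levels by $-a_P$. Then $\sum x_i=0$ and $I\subset[-B,B]$ with $B=2A$. Below, $C$ depends only on $A$ and $\kappa$.

For a power series, put
$$\Big\|\sum_kf_ka^k\Big\|_F^2=\sum_kk!\,f_k^2.$$
The Hermite generating function gives
$$g(a)=\mathbb E\big[\mu(V)e^{aV-a^2/2}\big]=\sum_kb_ka^k,\qquad b_k=\frac{\mathbb E[\mu(V)\mathrm{He}_k(V)]}{k!}.$$
So $\mathcal T$ is an isometry from $L^2(\mathcal N_0)$ to $\|\cdot\|_F$. This is the Bargmann transform. The best approximation error in the theorem is
$$\delta=\Big(\sum_{k\ge n}k!\,b_k^2\Big)^{1/2}.$$
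It suffices to prove $\|g-g_P\|_F\le C\delta$.

**Step 1: two estimates.** Let $\Omega(u)=\prod_i(1-x_iu)$. On $|u|\le4/\sqrt n$ we have $|x_iu|\le1/2$, because $n\ge64B^2$. Since $\sum x_i=0$,
$$|\log\Omega(u)|\le\sum_i|x_iu|^2\le16B^2 .$$
By Cauchy's inequality, the $j$th Taylor coefficients of $\Omega$, $1/\Omega$ and $\Omega/(1-x_iu)$ have modulus at most
$$C(\sqrt n/4)^j.\tag{B1}$$

Next, $k!/(k-j)!\ge(n!)^{j/n}\ge(n/e)^j$ whenever $j\le n\le k$. So a series $f$ containing only powers $k\ge n$ satisfies
$$\|a^{-j}f\|_F\le(e/n)^{j/2}\|f\|_F\qquad(0\le j\le n).\tag{B2}$$

**Step 2: interpolation is nearly optimal.** Write $g-L_ng=q_nQ$, where $Q(a)$ is the divided difference $g[x_1,\dots,x_n,a]$. Let $\omega'_j$ be the Taylor coefficients of $1/\Omega$. Divided differences of monomials are complete symmetric polynomials, so
$$a^nQ(a)=\sum_{j\ge0}\omega'_j\sum_{k\ge n}b_{k+j}a^k .$$
The inner sum has norm at most $n^{-j/2}\delta$. By (B1), $\|a^nQ\|_F\le C\delta$.

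Now $q_nQ=\Omega(1/a)\,a^nQ$. By (B1) and (B2),
$$\|g-L_ng\|_F\le C\delta\sum_j(\sqrt e/4)^j\le C\delta .\tag{B3}$$

For $|a|\le B$, the Cauchy–Schwarz inequality also gives
$$|Q(a)|\le\|a^nQ\|_F\Big(\sum_{j\ge0}\frac{B^{2j}}{(n+j)!}\Big)^{1/2}\le\frac{C\delta}{\sqrt{n!}}.$$
Hence $\|g-L_ng\|_\nu\le Ch_n\delta/\sqrt{n!}$.

**Step 3: regression is close to interpolation.** The polynomial $v=g_P-L_ng$ is the $*$-projection of $g-L_ng$ onto $\mathcal P_{n-1}$. So $\|v\|_\nu\le Ch_n\delta/\sqrt{n!}$. Lagrange's formula reads
$$v(a)=\sum_i\frac{v(x_i)}{q_n'(x_i)}\,\frac{q_n(a)}{a-x_i}.$$
By (B1) and (B2), applied to $f=a^n$, we have $\|q_n/(a-x_i)\|_F\le C\sqrt{n!}$.

Choose $\tilde v\in\mathcal P_{n-1}$ with $\tilde v(x_i)=\pm v(x_i)$, taking signs so that its coefficient of $a^{n-1}$ is $\sum_i|v(x_i)/q_n'(x_i)|$. Gauss quadrature at the $x_i$ is exact for $v^2$ and $\tilde v^2$, so $\|\tilde v\|_\nu=\|v\|_\nu$. By the minimality of $h_{n-1}$,
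$$\sum_i\Big|\frac{v(x_i)}{q_n'(x_i)}\Big|\le\frac{\|v\|_\nu}{h_{n-1}}.$$
Also $h_n\le\|aq_{n-1}\|_\nu\le Bh_{n-1}$. Combining these bounds gives $\|v\|_F\le C\delta$. Together with (B3), this proves the inequality.

**Step 4: convergence.** Return to the original coordinates. For $c\in I$, the density of $\mathcal N_c$ is bounded below on $J$, uniformly in $c$. It is also at most $e^{A^2/2}$ times the density of $\mathcal N_{-A}+\mathcal N_A$. Polynomials are dense in $L^2(\mathcal N_{-A}+\mathcal N_A)$, so $\|\mu_P-\mu\|_J\to0$. ∎

## Appendix C. Proof of Corollary 1

Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, suppose $V$ is not Gaussian. By Theorem 1(b), it suffices to show that $\rho<\infty$ and that $\tanh$ has $\Lambda=\infty$.

The inequality $|wV|\le|V|^{1+\varepsilon}+|w|^{1+1/\varepsilon}$ shows that $\psi$ is entire of finite order. If it had no zeros, Hadamard's theorem would make it the exponential of a polynomial. Marcinkiewicz's theorem [17] says that a characteristic function of this form belongs to a normal or degenerate law. Hence $\rho<\infty$.

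The function $g=\mathcal T\tanh$ is analytic on the strip $|\operatorname{Im}a|<\pi/2$. If $\Lambda$ were finite, the identity theorem would make $g$ the restriction of an entire function of finite type. The same would hold for
$$g'=\mathbb E\operatorname{sech}^2(\cdot+V)\in L^1(\mathbb R)\cap L^2(\mathbb R).$$
By the Paley–Wiener theorem, the Fourier transform of $g'$ would have compact support. But that transform is $\psi(it)\,\pi t/\sinh(\pi t/2)$, whose zeros are isolated. So $\Lambda=\infty$. ∎

## Appendix D. Proof of Theorem 3

Put $\tilde\sigma(dt)=\mathbb E[e^{-tV}]\sigma(dt)$. By (1),
$$g'(a)=\int e^{-ta}\tilde\sigma(dt),$$
which is analytic for $\operatorname{Re}a>-A'$. Moreover,
$$|g^{(n)}(0)|^{1/n}=\Big(\int t^{n-1}d\tilde\sigma\Big)^{1/n}\to\sup\operatorname{supp}\sigma.$$
With the identity theorem, this shows that $\Lambda=\sup\operatorname{supp}\sigma$.

**Step 1: the mean fit interpolates.** Let $\nu$ be the empirical law of the $\tau_k$, or their population law when treating $\mu_P$. Let $g_P$ be the $L^2(\nu)$ projection of $g$ onto $\mathcal P_P$. The intercept absorbs the common mean of the $\gamma_k$, so $\mathbb E\hat\mu_P=\mathcal T^{-1}g_P$ up to a constant.

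Suppose $g-g_P$ had at most $P$ zeros in $I$. Then some $q\in\mathcal P_P$ would make $q\cdot(g-g_P)$ positive away from those zeros. This contradicts orthogonality, since $\nu$ has more than $P$ support points.

So $g_P$ interpolates $g$ at points $x_0>\dots>x_P$ of $I$. The Newton and Hermite–Genocchi formulas give
$$g_P(a)=g(x_0)+\sum_{j=1}^P(-1)^{j-1}\frac{d_j}{j!}\prod_{i<j}(a-x_i),\qquad d_j=\int t^{j-1}\,\mathbb E[e^{-t\xi_j}]\,\tilde\sigma(dt).$$
Here $\xi_j$ is a convex combination of $x_0,\dots,x_j$ with weights uniform on the simplex.

**Step 2: $d_{j+1}/d_j\to\Lambda$, uniformly in the nodes.** We may write
$$\xi_{j+1}=(1-U)\xi_j+Ux_{j+1},$$
where $U\sim\mathrm{Beta}(1,j+1)$ is independent of $\xi_j$. The nodes decrease, so $0\le\xi_j-\xi_{j+1}\le2AU$.

Let $\alpha_j$ be the probability measure proportional to $t^{j-1}\mathbb E[e^{-t\xi_j}]\tilde\sigma(dt)$. Then $d_{j+1}/d_j\ge\int t\,d\alpha_j$. Given $0<t_1<t_2<\Lambda$, choose $t_3$ with $\tilde\sigma[t_2,t_3]>0$. Since $|\xi_j|\le A$,
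$$\alpha_j[0,t_1]\le\Big(\frac{t_1}{t_2}\Big)^{j-1}e^{A(t_1+t_3)}\frac{\tilde\sigma[0,t_1]}{\tilde\sigma[t_2,t_3]}\to0 .$$
So the lower limit of the ratio is at least $\Lambda$. If $\Lambda<\infty$, we also have
$$d_{j+1}/d_j\le\Lambda\,\mathbb Ee^{2A\Lambda U}\to\Lambda.$$

**Step 3: part (a).** Put $D_j=d_js_j/j!$, and let $\bar x_j$ be the mean of $x_0,\dots,x_{j-1}$. By Step 2, $D_{j+1}/D_j\to\Lambda/\rho$ uniformly. For each fixed $j$, $D_j$ lies between two positive constants that do not depend on the nodes. Hence $D_P^{1/P}\to\Lambda/\rho$. Also, for any fixed $b\in(1,\Lambda/\rho)$,
$$D_{P-i}/D_P\le Cb^{-i}\qquad(0\le i<P).$$

Lemma 2 gives
$$\mathcal T^{-1}g_P(m)-g(x_0)=\sum_{j=1}^P(-1)^{j-1}D_j\Big[\sum_lC_l(\rho/w_l)^je^{w_l(m-\bar x_j)}+O(1/j)\Big].$$
Divide by $(-1)^{P-1}D_P$ and put $j=P-i$. For fixed $i$, we have $D_{P-i}/D_P\to(\rho/\Lambda)^i$ and $\bar x_{P-i}-\bar x_P\to0$, both uniformly. By the geometric domination above, the normalized sum equals
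$$\sum_lC_l(\rho/w_l)^Pe^{w_l(m-\bar x_P)}\sum_{i\ge0}(-w_l/\Lambda)^i+o(1)=F_P(m)+o(1).$$
Subtracting the value at $0$ proves (a).

**Step 4: part (b).** By (a) and (A4), the bias $y_P=\|\mathbb E\hat\mu_P-\mu\|_J$ is at least $b^P$ for all large $P$, uniformly in the design.

Center $\mathbb E\hat\mu_P-\mu$ on $J$ and normalize it to a unit vector $e_P\in L^2(J)$. Then $\langle\hat\mu_P-\mu,e_P\rangle$ is normal, possibly degenerate, with mean $y_P$. Its absolute value is at most $\|\hat\mu_P-\mu\|_J$.

Whatever its variance, a normal density at distance $y$ from its mean is at most $1/(y\sqrt{2\pi e})$. So for $y_P\ge2$,
$$\mathbb P(\|\hat\mu_P-\mu\|_J\le1)\le\frac2{(y_P-1)\sqrt{2\pi e}}\le\frac1{y_P}.$$
Choose $P_0$ so large that these bounds apply for $P\ge P_0$ and $\sum_{P\ge P_0}b^{-P}\le\eta$. With probability at least $1-\eta$, every degree $P\ge P_0$ has error greater than $1$.

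Every degree $P<P_0$ has error at least $\varepsilon_0=\min_{f\in\mathcal P_{P_0}}\|f-\mu\|_J$. This is positive, because by (1) no derivative of $\mu$ vanishes on $J$. Take $\varepsilon=\min(1,\varepsilon_0/2)$. ∎

## Appendix E. Proof of Proposition 1

Choose $a_0\in(-1,0)$ with $\mathbb E|f(a_0+V)|<\infty$. Then
$$\int_{a_0}^\infty e^{-s}\,\mathbb E|f(s+Z)|\,ds<\infty.$$
Put
$$u(s)=\mathbb Ef(s+Z)=e^{-s^2/2}\,\mathbb E[f(Z)e^{sZ}].$$
This Laplace transform converges absolutely for almost every $s>a_0$, and hence for all $s>a_0$. So $u$ is analytic on $(a_0,\infty)$, and so is
$$v(a)=e^a\int_a^\infty e^{-s}u(s)\,ds .$$

We have $v'=v-u$, and therefore $2\mathcal Tf=u+v=2v-v'$. This vanishes on $(a_0,1)$, and by analyticity on $(a_0,\infty)$. Thus $v(a)=ce^{2a}$.

The definition of $v$ gives $e^{-a}v(a)\to0$ as $a\to\infty$, so $c=0$. Then $u=0$ on $(a_0,\infty)$. Uniqueness of the Laplace transform gives $f=0$ almost everywhere. ∎
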